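# The extrapolation horizon of online outcome weighted learning with varying Gaussians

Claude

*Autonomous unpublished manuscript*

**Abstract.** A treatment rule learned in a trial is often applied to patients who could not have entered it. We ask what regularized online outcome weighted learning with varying Gaussians recommends to them. For step sizes $\eta_1t^{-\alpha}$, regularization parameters $\lambda_1t^{-\gamma}$ and bandwidths $t^{-\beta}$, there is a critical distance from the trial population. It equals $\infty$, $\sqrt{\eta_1\lambda_1/\beta}$ or $0$ according as $\alpha+\gamma+2\beta$ is below, equal to or above $1$. Beyond it, the recommendation freezes at a random value set by the earliest patients. Within it, in dimension $n$, the recommendation switches forever if $\alpha+\gamma\le(n+1)\beta$. Above this threshold we prove almost sure convergence to the optimal treatment of the nearest eligible patient. This covers the hinge, generalized DWD, least square and $q$-norm SVM losses when $\gamma<n\beta$, and the last three, under local smoothness, when $\gamma>n\beta$. We also find the exact exponent at which non-identical sampling distributions must converge for this conclusion to hold.

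**Keywords:** online learning, outcome weighted learning, varying Gaussian kernels, non-identical distributions, extrapolation.

## §1 Introduction

Outcome weighted learning [15] estimates an individualized treatment rule (ITR) by weighted classification. Yang, Fan and Xiang [14] recently proposed a regularized online version (ROOWL) in which the Gaussian bandwidth, the regularization parameter and the covariate distribution all vary with time. Their learning rates continue work on non-identical sampling [5, 9] and varying Gaussians [12]. Recent batch rates appear in [13]. These results measure performance on the population that is being sampled.

Trials have eligibility criteria, but a Gaussian expansion has a sign at every point of $\mathbb R^n$. *What does ROOWL recommend to an ineligible patient?* Two mechanisms compete. Regularization discounts old observations, as noted in [6]. Shrinking the bandwidth discounts new ones, because their kernels do not reach as far.

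We know of no earlier treatment of this question. Vert and Vert [11] identified the $L^2$ limit of batch Gaussian classifiers with vanishing bandwidth. That limit is zero off the support and gives no sign there. When the bandwidth is far below the spacing of the data, a support vector machine behaves like a nearest neighbour rule [8], because the coefficients decouple. Under the schedules of [14] they interact strongly. The minimax theory in [2] concerns extrapolating treatment effects, rather than the behaviour of a given learning rule.

We make three contributions. First, we locate the distance beyond which ROOWL never forgets its first patients. Second, within that distance we separate perpetual switching from convergence to the optimal treatment of the nearest eligible patient. This is the main difficulty. The sign is decided by the mean residual in a boundary layer of thickness $\sigma_T^2$, and under the schedules of [14] this residual tends to zero. We compute its leading term, which has order $(\lambda_T\sigma_T^{-n})^{1/2}$. Third, we determine how much distributional drift this convergence tolerates.

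Lemma 3 below is a version of the classical $\sqrt\varepsilon$ law of radiative transfer [4], proved with an identity of Krein type [7]. We transfer it to a nonlinear stochastic recursion on a curved domain. For this we use the $L^2$ feature map of the Gaussian kernel [10] and exponential weights in the spirit of Combes and Thomas [1].

Section 2 describes the algorithm, Section 3 states the results, Section 4 proves them, and Section 5 lists the cases left open.

## §2 Methodology

The observations $(x_t,a_t,r_t)$, $t\ge1$, are independent. The covariate $x_t$ has law $P_{\mathcal X}^{(t)}$ on the set $\mathcal X\subset\mathbb R^n$ of eligible patients. The treatment $a_t\in\{\pm1\}$ is independent of $x_t$ and takes each value with a fixed positive probability. The conditional law of the outcome $r_t\in(0,M]$ does not depend on $t$. Put $w_t=r_t/P(A=a_t)$ and $\widetilde M=M/\min_aP(A=a)$, and let
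$$\bar p(u)=\mathbb E[R\mid X=u,A=1],\qquad \bar q(u)=\mathbb E[R\mid X=u,A=-1].$$
The optimal ITR is $\mathcal D^*=\operatorname{sign}f^*$, where $f^*=\bar p-\bar q$.

The loss $\phi$ is one of the four considered in [14], listed with the growth exponent $p$ of its derivative:

- the hinge loss $\phi_h(z)=(1-z)_+$, with $p=0$;
- the generalized DWD loss with $d>0$, equal to $1-z$ for $z\le\frac d{d+1}$ and to $d^d(d+1)^{-d-1}z^{-d}$ otherwise, with $p=0$;
- the least square loss $\phi_{ls}(z)=(1-z)^2$, with $p=1$;
- the $q$-norm SVM loss $(1-z)_+^q$, $q>1$, with $p=q-1$.

The target $f_P^\phi(u)$ minimizes $\bar p(u)\phi(z)+\bar q(u)\phi(-z)$ over $z$. Let $K_\sigma(u,x)=\exp\{-|u-x|^2/(2\sigma^2)\}$.

**Definition 1** ([14]). For $\eta_t=\eta_1t^{-\alpha}$, $\lambda_t=\lambda_1t^{-\gamma}$ and $\sigma_t=t^{-\beta}$, with all parameters positive, ROOWL is given by $f_1=0$ and
$$f_{t+1}=(1-\eta_t\lambda_t)f_t+\eta_t\kappa_tK_{\sigma_t}(x_t,\cdot),\qquad \kappa_t=-w_t\,\phi'_-(a_tf_t(x_t))\,a_t .$$
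Its recommendation at $x\in\mathbb R^n$ is $\operatorname{sign}f_{T+1}(x)$.

**Definition 2.** Put $\theta=\alpha+\gamma$. The *extrapolation horizon* is
$$\delta^*=\begin{cases}\infty,&\theta+2\beta<1,\\ \sqrt{\eta_1\lambda_1/\beta},&\theta+2\beta=1,\\ 0,&\theta+2\beta>1.\end{cases}$$

We write $\delta(x)$ for the distance from $x$ to $\mathcal X$ and $\hat x$ for the nearest point of $\mathcal X$. We also put $\Pi_t=\prod_{j=2}^t(1-\eta_j\lambda_j)$.

## §3 Main results

### 3.1 Assumptions

The following assumptions hold throughout, with $0<\zeta\le1$.

**Assumption 1.** The set $\mathcal X$ is compact and convex, and each boundary point belongs to a closed ball of positive radius contained in $\mathcal X$. The limiting covariate law $P_{\mathcal X}$ has a strictly positive density $\rho$ on $\mathcal X$. The functions $\rho,\bar p,\bar q$ belong to the Hölder space $C^\zeta(\mathcal X)$.

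**Assumption 2.** For some $b>0$, $\|P^{(t)}_{\mathcal X}-P_{\mathcal X}\|_{(C^\zeta(\mathcal X))^*}\le Ct^{-b}$.

Choose $C_\phi$ such that $|\phi'_-(z)-\phi'(0)|\le C_\phi|z|\max\{1,|z|\}^{(p-1)_+}$ for all $z$.

**Assumption 3.** We have $\lambda_1\ge\widetilde M|\phi'(0)|$, $\eta_1(\widetilde MC_\phi+\lambda_1)\le1$ and
$$\alpha>\gamma+(p-1)_+(n\beta+2\gamma).$$

The last inequality reads $\alpha>\gamma$ when $p\le1$. It is weaker than the lower bounds on $\alpha$ in Theorems 1–3 of [14].

### 3.2 Recommendations outside the trial population

**Theorem 1 (Beyond the horizon).** *Let $\delta^*<\infty$.*

*(i) For every sample sequence, $\operatorname{sign}f_{T+1}(x)$ is eventually constant at Lebesgue-almost every $x$ with $\delta(x)>\delta^*$. At all sufficiently distant $x$, it equals $a_1$ for every $T\ge1$.*

*(ii) Let $\delta_1>\delta^*$ and $a\in\{\pm1\}$. If $\phi=\phi_{ls}$, suppose that the supports of the $P_{\mathcal X}^{(t)}$ share a point. Then, with positive probability,*
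$$\operatorname{sign}f_{T+1}(x)=a\quad\text{for all }T\ge1\text{ and all }x\text{ with }\delta(x)\ge\delta_1 .$$

Part (ii) holds even when $a$ is the worse treatment for everybody.

Within the horizon we distinguish two cases.

**(A)** $\gamma<n\beta$.

**(B)** $\gamma>n\beta$, $\phi\neq\phi_h$ and $f^*(\hat x)\ne0$. Moreover, for some $s$ with $(2s+n)\beta>\gamma$ and some polynomial $g$ of degree at most $s$,
$$|f_P^\phi(u)-g(u)|\le C|u-\hat x|^s,\qquad u\in\mathcal X.$$

In case (B) put $g_0=f_P^\phi(\hat x)$ and $D_0=\bar p(\hat x)\phi''(g_0)+\bar q(\hat x)\phi''(-g_0)$.

**Theorem 2 (Within the horizon).** *Let $0<\delta(x)<\delta^*$ and $b>(n+1+2\zeta)\beta$.*

*(i) If $\theta\le(n+1)\beta$, then almost surely $f_{T+1}(x)$ takes both signs infinitely often.*

*(ii) If $\theta>(n+1)\beta$, $f^*(\hat x)\neq0$, and (A) or (B) holds, then almost surely*
$$\operatorname{sign}f_{T+1}(x)=\mathcal D^*(\hat x)\quad\text{for all large }T.$$
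*More precisely, almost surely*
$$f_{T+1}(x)=(1+o(1))\,\Theta_T\sum_{t=1}^T\frac{\Pi_T}{\Pi_t}\eta_t\int K_{\sigma_t}(u,x)\,dP_{\mathcal X}(u),\tag{1}$$
*where*
$$\Theta_T=|\phi'(0)|f^*(\hat x)\ \text{ in case (A)},\qquad \Theta_T=g_0\left(\frac{D_0\lambda_T}{(2\pi)^{n/2}\rho(\hat x)\sigma_T^{n}}\right)^{1/2}\text{ in case (B)}.$$

**Theorem 3 (The drift threshold is sharp).** *Keep the hypotheses of Theorem 2(ii), except that $b<(n+1+2\zeta)\beta$. There are marginals with support $\mathcal X$, satisfying Assumption 2, for which $f_{T+1}(x)$ almost surely takes both signs infinitely often.*

Suppose the rule is deployed in a population with covariate law $Q$, on which $f^*$ is also defined. Its excess value there is $\int|f^*|\,I(\operatorname{sign}f_{T+1}\ne\mathcal D^*)\,dQ$.

**Corollary 1.** *Under the hypotheses of Theorem 1(ii), if $Q(\delta>\delta^*,f^*\neq0)>0$, then the expected excess value is bounded away from zero uniformly in $T$. If instead Theorem 2(ii) applies at $Q$-almost every $x$, then the excess value converges almost surely to that of the rule $x\mapsto\mathcal D^*(\hat x)$.*

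**Remark 1.** The schedules recommended in [14] lie on both sides of the transition. For the least square loss and smoothness $s_0$, Corollary 1 of [14] takes $\alpha=\frac8{11}$, $\gamma=\frac2{11}$ and $\beta=\frac2{11(n+2s_0)}$. The horizon is then zero, finite and positive, or infinite according as $n+2s_0$ is below, equal to or above $4$. For the hinge and DWD schedule in Corollary 3 of [14], the same holds with $n+2\xi_1$, where $\xi_1$ is the geometric noise exponent.

Table 1. Recommendation at an ineligible $x$, under the hypotheses of Theorems 1 and 2.

| Position | Exponents | Long-run recommendation |
|---|---|---|
| $\delta(x)>\delta^*$ | any | frozen at a random value |
| $\delta(x)<\delta^*$ | $\alpha+\gamma\le(n+1)\beta$ | switches infinitely often |
| $\delta(x)<\delta^*$ | $\alpha+\gamma>(n+1)\beta$ | $\mathcal D^*(\hat x)$ |

## §4 Proofs of main results

Positive constants $c,C$ may change from line to line. They do not depend on $t$, $T$ or the sample. We write $\mathbb E_t$ for expectation given the first $t-1$ observations. We write $G_\tau$ for the centred Gaussian density whose covariance is $\tau$ times the identity, in the dimension given by the context.

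### 4.1 Preliminary lemmas

Fix $x\notin\mathcal X$ and write $\delta=\delta(x)$. Choose coordinates with $\hat x=0$ and $x=(-\delta,0,\dots,0)$. By Assumption 1,
$$\{u:|u|^2\le cu_1\}\subset\mathcal X\subset\{u:u_1\ge0\}.\tag{2}$$
Put
$$\ell(u)=|u-x|^2-\delta^2=|u|^2+2\delta u_1,\qquad h_t=e^{-\ell/(2\sigma_t^2)},\qquad \omega_t=\Pi_t^{-1}e^{-\delta^2/(2\sigma_t^2)}.$$
Unrolling the recursion gives
$$f_{T+1}(x)=\Pi_T\sum_{t=1}^T\omega_t\eta_t\kappa_th_t(x_t).\tag{3}$$

Since $\bar p,\bar q$ are bounded away from zero and $R\le M$, there is $r_0>0$ with
$$\Pr(a_t=a,\ r_t\ge r_0\mid x_t)\ge c,\qquad a=\pm1.\tag{4}$$

**Lemma 1.** *For every sample, $\sup_{\mathcal X}|f_t|\le t^{n\beta/2+\gamma}$. Hence $|\kappa_t|\le Ct^C$.*

*Proof.* Lemma 8 of [14] gives this bound for the RKHS norm, which dominates the supremum norm. Its hypotheses are $\lambda_1\ge\widetilde M|\phi'(0)|$ and
$$\eta_t\Big(\widetilde M\sup_{0<|z|\le t^{n\beta/2+\gamma}}\frac{|\phi'_-(z)-\phi'(0)|}{|z|}+\lambda_t\Big)\le1\quad\text{for all }t.$$
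Both follow from Assumption 3. □

**Lemma 2.** *(i) If $\delta>\delta^*$, then $\omega_t\le C\exp(-ct^{2\beta})$. If $\delta<\delta^*$, then $\log(\omega_t/\omega_{t-1})\sim c_*t^{-\theta}$ for some $c_*>0$.*

*(ii) We have $P_{\mathcal X}(\ell\le r)\asymp r^{(n+1)/2}$ for $0<r\le1$. Suppose $b>(n+1+2\zeta)\beta$. Then the same holds for $P^{(t)}_{\mathcal X}$ when $t$ is large and $\sigma_t^2\le r\le1$. Moreover, for each fixed $k>0$,*
$$\int h_t^k\,dP^{(t)}_{\mathcal X}\sim\int h_t^k\,dP_{\mathcal X}\asymp\sigma_t^{n+1}.$$

*Proof.* Part (i) follows from
$$\log(\omega_t/\omega_{t-1})=(1+o(1))\eta_1\lambda_1t^{-\theta}-(1+o(1))\beta\delta^2t^{2\beta-1}.$$

For (ii), the set $\{u\in\mathcal X:\ell(u)\le r\}$ lies in a cylinder of radius $\sqrt r$ and height $r/(2\delta)$. By (2) it contains a spherical cap of height $cr$. This gives the estimates for $P_{\mathcal X}$. To pass to $P^{(t)}_{\mathcal X}$, apply Assumption 2 to Lipschitz cutoffs of $\ell/r$ and to $h_t^k$. Their Hölder norms are $O(r^{-\zeta})$ and $O(\sigma_t^{-2\zeta})$. □

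**Lemma 3 (Square root law).** *Let $\mu\to0$ and $L_0/\sqrt{\log(1/\mu)}\to\infty$. There are $L\in[L_0,2L_0]$ and a function $U$, smooth on $[0,L]$ and zero elsewhere, such that $\mu U+G_1*U=1$ on $[0,L]$ and*
$$\mu U(0)=(1+o(1))\sqrt\mu,\qquad \mu\|U\|_2^2+\|G_{1/2}*U\|_2^2\le CL_0 .$$

*Proof.* For each $L>0$, the operator $\mathsf AU=\mu U+G_1*U$ on $L^2[0,L]$ satisfies $\mu\le\mathsf A\le1+\mu$. The solution $U=\mathsf A^{-1}1$ is smooth and symmetric about $L/2$. Rescaling to $[0,1]$ shows that it depends smoothly on $L$.

Suppose $U(0)=0$, so that also $U(L)=0$. Differentiating the equation and integrating by parts gives $\mathsf AU'=0$. Then $U=0$, which is impossible. Since $U(0)\to1/\mu$ as $L\to0$, we conclude that $U(0)>0$ for every $L$.

Let $E(L)=\int U=\mu\|U\|_2^2+\|G_{1/2}*U\|_2^2$. Differentiation in $L$ gives $\mathsf A\,\partial_LU=-U(L)G_1(\cdot-L)$. Therefore
$$E'(L)=U(L)+\langle U,\mathsf A\,\partial_LU\rangle=U(L)\big(1-(G_1*U)(L)\big)=\mu U(0)^2.$$

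From $\mathsf A\le1+\mu$ we get $E(L)\ge L/(1+\mu)$. For an upper bound, let $l=\sqrt{\log(1/\mu)}$ and let $v$ be the indicator of $[-l,L+l]$. The Gaussian tail bound gives $\|1-G_{1/2}*v\|_{L^2[0,L]}\le\mu$. By the Cauchy–Schwarz inequality,
$$E=\langle U,1-G_{1/2}*v\rangle+\langle G_{1/2}*U,v\rangle\le\sqrt E\,\sqrt{\mu+L+2l}.$$
Thus $E(2L_0)-E(L_0)=(1+o(1))L_0$. The mean value theorem gives $L$ with $\mu U(0)^2=1+o(1)$. □

We next record the properties of the loss that we need. Put
$$D(u,z)=\bar p(u)\phi'_-(z)-\bar q(u)\phi'_-(-z),\qquad\text{so that}\quad \mathbb E_t[\kappa_t\mid x_t=u]=-D(u,f_t(u)).$$
Let $\psi(r)=r(1+r)^{p-1}$ and $\Psi(r)=r\psi(r)$ for $r\ge0$. Then $\psi$ is increasing, $\Psi$ is convex, and $\Psi(kr)\le k^{p+2}\Psi(r)$ for $k\ge1$. The function $D(u,\cdot)$ is nondecreasing. For large $|z|$ it has the sign of $z$ and size $\asymp|z|^p$. Hence
$$zD(u,z)\ge c\Psi(|z|)-C,\qquad |D(u,z)|\le C(1+\psi(|z|)).\tag{5}$$

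In case (B), $|g_0|<1$ for the least square and $q$-norm losses, and $|g_0|>d/(d+1)$ for the DWD loss. So $\phi$ is smooth near $\pm g_0$ and $D_0>0$. Also $\operatorname{sign}g_0=\mathcal D^*(\hat x)$, because $D(\hat x,0)=\phi'(0)f^*(\hat x)$. For $z$ near $g_0$ we have $\partial_zD\asymp1$. Monotonicity and the growth at infinity then give, for such $z$ and all $e\in\mathbb R$,
$$e\big(D(u,z+e)-D(u,z)\big)\ge c\Psi(|e|),\qquad |D(u,z+e)-D(u,z)|\le C\psi(|e|).\tag{6}$$

### 4.2 A localized norm

In Sections 4.2–4.4 we assume $\theta<1$, $b>(n+\zeta)\beta$, and (A) or (B). Fix $\iota>0$ such that $5\iota$ is smaller than each of
$$1-\theta,\quad\beta\zeta,\quad b-(n+\zeta)\beta,\quad\tfrac12|\gamma-n\beta|,\quad\tfrac12\big(\alpha-\gamma-(p-1)_+(n\beta+2\gamma)\big),$$
and, in case (B), smaller than $s\beta-\frac12(\gamma-n\beta)$. In case (A) set $s=0$. For large $T$ put
$$\sigma=\sigma_T,\quad\lambda=\lambda_T,\quad\eta=\eta_T,\quad W=\lceil T^\theta\log^3T\rceil,\quad J=T^{\iota/(2n+2s+4)},\quad\tau_t=\sigma_t^2/\sigma^2 .$$
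For $T-2W\le t\le T$, the numbers $\tau_t$, $\lambda_t/\lambda$ and $\eta_t/\eta$ lie in $[1,1+T^{-5\iota}]$. All estimates below are uniform over these $t$.

We call a quantity *negligible* if it is $O(T^{-k})$ for every $k$. We write $X\prec Y$ if $X\le C_{\epsilon,k}(T^\epsilon Y+T^{-k})$ for all $\epsilon,k>0$.

**Rescaling.** Let $y=u/\sigma$, $\Omega=\mathcal X/\sigma$ and $H=\{y:y_1\ge0,\ |y|\le J^2\}$. By (2), the set $H\setminus\Omega$ has volume at most $C\sigma J^{2n+2}$ and lies within distance $C\sigma J^4\le T^{-\iota}$ of $\Omega$. Let $m_t$ be the image of $\sigma^{-n}P_{\mathcal X}^{(t)}$ under the rescaling. Assumption 2 gives, for every $C^1$ function $\varphi$,
$$\Big|\int\varphi\,dm_t-\int_\Omega\varphi(y)\rho(\sigma y)\,dy\Big|\le CT^{-5\iota}\sup_\Omega(|\varphi|+|\nabla\varphi|).\tag{7}$$
In particular, unit balls have bounded $m_t$-measure.

For all $t\le T$ let $\Phi_{t,y}=(2\pi\tau_t)^{n/2}G_{\tau_t-1/2}(\cdot-y)$. Then $f_t(\sigma\,\cdot)=G_{1/2}*v_t$, where $v_1=0$ and
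$$v_{t+1}=(1-\eta_t\lambda_t)v_t+\eta_t\kappa_t\Phi_{t,x_t/\sigma}.$$
Since $0\le\Phi_{t,y}\le2^{n/2}$, Lemma 1 gives $\|v_t\|_\infty\le T^C$.

**The comparison function.** In case (A) put $V=F=0$. In case (B) put
$$\mu=\frac{\lambda}{(2\pi)^{n/2}\sigma^n\rho(0)D_0}\asymp T^{-(\gamma-n\beta)}.$$
Take $U$ from Lemma 3 with $L_0=J^2$, and regard it as a function of $y_1$. Write $\bar U=1-G_1*U$, which equals $\mu U$ on $[0,L]$. Convolution with $G_{1/2}$ is invertible on polynomials, so there is a polynomial $V_g$ with $G_{1/2}*V_g=g(\sigma\,\cdot)-g_0$. It satisfies $|V_g(y)|\le C\sum_{1\le i\le s}\sigma^i(1+|y|)^i$. Put
$$V=V_g+g_0\,G_{1/2}*U,\qquad F=G_{1/2}*V=g(\sigma\,\cdot)-g_0\bar U .$$

**The norm.** Let $\chi(y)=\exp\{-\sqrt{1+|y|^2/J^2}\}$. Then $|\partial^j\chi|\le C_jJ^{-|j|}\chi$ and $\chi(z)\le e^{|z-y|/J}\chi(y)$. Write $\langle\cdot,\cdot\rangle_\chi$ for the inner product of $L^2(\chi\,dy)$. By Lemma 3, $\|V\|_\chi\le CJ^{n/2+1}$ and $\sup_\Omega|F|\le CJ$. Define
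$$\tilde v_t=v_t-V,\qquad e_t=G_{1/2}*\tilde v_t=f_t(\sigma\,\cdot)-F,\qquad N_t=\|\tilde v_t\|_\chi^2,\qquad I_t=\int_\Omega\chi\Psi(|e_t|)\,dy .$$
The Cauchy–Schwarz inequality gives
$$\chi(y)e_t(y)^2\le CN_t.\tag{8}$$
Finally, put
$$S_t(y)=\int_{\Omega\cap B(y,1)}|e_t|,\qquad \Gamma_t(y)=(2\pi)^{-n/2}\langle\tilde v_t,\Phi_{t,y}\rangle_\chi.$$
Jensen's inequality and Fubini's theorem give
$$\sup_y\chi\Psi(S_t)+\int\chi\Psi(S_t)\,dm_t\le CI_t.\tag{9}$$

The next lemma replaces the reproducing property for the localized norm.

**Lemma 4.** *On $\Omega\cup H$, for every fixed multi-index $j$,*
$$|\partial^je_t|\prec S_t,\qquad|\Gamma_t-\chi e_t|\prec J^{-1}\chi S_t,\qquad|\Gamma_t|+|\nabla\Gamma_t|\prec\chi S_t.$$
*In case (B), $|\bar U|+|\bar U'|\prec\sqrt\mu\,J$ on $[0,L]$.*

*Proof.* Let $r=T^{-\epsilon}$ with $0<\epsilon<\iota$. By convexity, $\Omega\cap B(y,r)$ contains a ball of radius $cr$. Near $\Omega$, the derivatives of $e_t$ of order $k$ are at most $C_kT^C$, with an exponent independent of $k$. Apply equivalence of norms on polynomials to the Taylor polynomial of degree $k-1$ at $y$. This yields
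$$|\partial^je_t(y)|\le C_kr^{-n-|j|}S_t(y)+C_kr^{k-|j|}T^C.$$
Taking $\epsilon$ small and then $k$ large proves the first claim. The same argument on $[0,L]$ proves the claim about $\bar U$, since $\|\bar U\|_{L^2[0,L]}=\mu\|U\|_2\le C\sqrt\mu J$.

Next write $\Gamma_t(y)=\int\tilde v_t(z)G_{1/2}(z-y)\chi_y(z)\,dz$, where
$$\chi_y(z)=\Big(\frac{\tau_t}{2\tau_t-1}\Big)^{n/2}\chi(z)\exp\Big\{\frac{2(\tau_t-1)}{2\tau_t-1}|z-y|^2\Big\}.$$
Because $\tau_t-1\le J^{-2}$, we have
$$\chi_y(y)=(1+O(J^{-2}))\chi(y),\qquad|\partial^j_z\chi_y(z)|\le C_jJ^{-|j|}\chi(y)e^{|z-y|^2/2}.$$
Expand $\chi_y$ at $y$ to order $k-1$. The remainder contributes at most $C_kJ^{-k}T^C$, and $k$ is arbitrary. The constant term contributes $\chi_y(y)e_t(y)$. Each function $z^jG_{1/2}(z)$ is a linear combination of derivatives of $G_{1/2}$. So every other term is a combination of derivatives of $e_t$ at $y$, with coefficients $O(J^{-1}\chi(y))$. This proves the second claim and the bound on $\Gamma_t$.

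Differentiating $\Gamma_t$ inserts the factor $(z-y)/(\tau_t-1/2)$ in the integral. The same expansion therefore bounds $\nabla\Gamma_t$. □

In case (B), it follows that $F\to g_0$ uniformly on $H$. We also have $D(u,f_P^\phi(u))=0$ near $0$ and
$$F(y)-f_P^\phi(\sigma y)=-g_0\bar U(y_1)+O((\sigma J^2)^s),\qquad y\in\Omega\cap H.$$
The mean value theorem thus gives, on $\Omega\cap H$,
$$|D(\sigma y,F)+D_0g_0\bar U|\prec(\sigma J^2)^s+\sqrt\mu J(\sigma J^2)^{\min\{s,\zeta\}}+\mu J^2\le C\sqrt\mu\,T^{-5\iota}J^{2s+3}.\tag{10}$$

### 4.3 One-step iteration

Put $\Xi_t=\kappa_t\Phi_{t,x_t/\sigma}-\lambda_tV$, so that $\tilde v_{t+1}=(1-\eta_t\lambda_t)\tilde v_t+\eta_t\Xi_t$.

**Proposition 1.** *For large $T$ and $T-2W\le t\le T$,*
$$\mathbb E_t\langle\tilde v_t,\Xi_t\rangle_\chi\le-c\sigma^nI_t+C\lambda T^{-3\iota}(1+N_t).$$

*Proof.* We drop the index $t$ from $e,S,\Gamma,I,N$. The left side equals
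$$-(2\pi)^{n/2}\sigma^n\int D(\sigma y,F+e)\Gamma\,dm_t-\lambda_t\langle\tilde v_t,V\rangle_\chi.\tag{11}$$
By Lemma 4 and (9), the function $\chi\Psi(|e|)$ and its gradient are $\prec I$ on $\Omega$. So (7) gives, up to a negligible term,
$$\int\chi\Psi(|e|)\,dm_t\ge cI.\tag{12}$$
Lemma 4 and (9) also give
$$\int\psi(|e|)\,|\Gamma-\chi e|\,dm_t\prec J^{-1}I.\tag{13}$$

*Case (A).* Use (5), (12), (13), the inequality $S\le C(1+\Psi(S))$ and $\int\chi\,dm_t\le CJ^n$. They bound (11) by $-c\sigma^nI+C\sigma^nJ^n$. This suffices, since $\sigma^nJ^n\le C\lambda T^{-3\iota}$.

*Case (B).* We have $|\Gamma|+|\nabla\Gamma|\le T^C(1+|y|)^s\chi$, so the region $|y|>J^2$ is negligible throughout. By (6), (12) and (13), up to a negligible term,
$$\int\big(D(\sigma y,F+e)-D(\sigma y,F)\big)\Gamma\,dm_t\ge cI.\tag{14}$$

In the remaining integral $-\int D(\sigma y,F)\Gamma\,dm_t$ we make four replacements.

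1. Replace $-D(\sigma y,F)$ by $D_0g_0\bar U$, using (10) and $m_t(H)\le CJ^{2n}$.
2. Replace $m_t$ by $\rho(\sigma y)\,dy$ on $\Omega$, using (7).
3. Replace $\rho(\sigma y)$ by $\rho(0)$, using Hölder continuity.
4. Replace $\Omega$ by the slab $\{0\le y_1\le L\}$, using the bound on the volume of $H\setminus\Omega$.

By Lemma 4 and the choice of $J$, each error is $\prec T^{-4\iota}\sqrt\mu\,\sup\chi S$. Considering $S\le\sqrt\mu$ and $S>\sqrt\mu$ separately shows that $\sqrt\mu S\le\mu+2\Psi(S)$. Hence, by (9),
$$-\int D(\sigma y,F)\Gamma\,dm_t=D_0g_0\rho(0)\mu\int_{\mathbb R^n}U\Gamma\,dy+O\big(T^{-3\iota}(\mu+I)\big).\tag{15}$$

By the definition of $\mu$, the main term multiplied by $(2\pi)^{n/2}\sigma^n$ equals $\lambda\langle\tilde v_t,V^\circ\rangle_\chi$, where $V^\circ=g_0\tau_t^{n/2}G_{\tau_t-1/2}*U$. The Fourier multipliers of $\tau_t^{n/2}G_{\tau_t-1/2}$ and $G_{1/2}$ differ by at most $C(\tau_t-1)(1+\xi^2)e^{-\xi^2/4}$. Splitting at $|\xi|=\log T$ and using Lemma 3, we obtain
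$$\|V^\circ-g_0G_{1/2}*U\|_{L^2(\mathbb R)}\prec T^{-5\iota}J.$$
Integration over the other coordinates costs a factor $CJ^{(n-1)/2}$, and $\|V_g\|_\chi\le C\sigma J^{n/2+1}$. Therefore
$$|\langle\tilde v_t,\lambda V^\circ-\lambda_tV\rangle_\chi|\le C\lambda T^{-3\iota}\sqrt N.$$
Insert this bound, (14) and (15) into (11), and use $\sigma^n\mu\asymp\lambda$. □

### 4.4 Sample error

**Proposition 2.** *Outside an event of negligible probability, $N_t\le T^{-2\iota}$ for $T-W\le t\le T$ and, in case (B),*
$$\sum_{t=T-W}^TI_t\le C\mu T^{\theta-2\iota}.\tag{16}$$
*Consequently, almost surely, $\sup_{\mathcal X}|f_T|\to0$ in case (A), and $f_T\to g_0$ uniformly on $\{u\in\mathcal X:|u|\le\sigma J\}$ in case (B).*

*Proof.* Let $B_T=T^{(p-1)_+(n\beta/2+\gamma)}$. Lemma 1 gives $|\kappa_t|\le CB_T(1+|f_t(x_t)|)$. Combining this with (8), the bound $\|\Phi_{t,y}\|^2_\chi\le C\chi(y)$ and the choice of $\iota$, we get
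$$\eta_t\|\Xi_t\|_\chi\le C\eta B_TT^\iota\sqrt{1+N_t}\le CT^{-\theta/2-4\iota}\sqrt{1+N_t}.$$

Let $Y_t=\log(1+N_t)$. By concavity, $Y_{t+1}-Y_t\le(N_{t+1}-N_t)/(1+N_t)$. Expanding $N_{t+1}$ and applying Proposition 1 gives
$$Y_{t+1}\le Y_t-c\,\frac{T^{-\theta}N_t+\eta\sigma^nI_t}{1+N_t}+CT^{-\theta-3\iota}+\Delta_t,\tag{17}$$
where the $\Delta_t$ are martingale differences with $|\Delta_t|\le CT^{-\theta/2-4\iota}$.

Consider any sum of at most $2W+1$ of the $\Delta_t$ with deterministic weights in $[0,1]$. By Azuma's inequality its absolute value is at most $T^{-3\iota}$, except with negligible probability. We use $O(W)$ such sums.

Since $N_t\le T^C$, we have $Y_t\le C\log T$ and $N_t/(1+N_t)\ge cY_t/\log T$. So (17) contracts $Y_t$ by the factor $1-cT^{-\theta}/\log T$. Iterating from $T-2W$, we find for $t\ge T-W$ that
$$Y_t\le Ce^{-c\log^2T}\log T+CT^{-3\iota}\log T.$$
This proves the bound on $N_t$. Summing (17) over $[T-W,T]$ now gives $\eta\sigma^n\sum I_t\le CT^{-2\iota}$, which is (16).

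The local convergence follows from (8) and the Borel–Cantelli lemma. In case (A), the set $H$ and the boundary position of the origin were never used. The estimates therefore hold uniformly with the origin at any point of $\mathcal X$, and a union bound over a $\sigma$-net gives the global statement. □

### 4.5 The three phases

**Proof of Theorem 1.** Fix $\delta_1>\delta^*$ and consider
$$\frac{f_{T+1}(x)}{\Pi_TK_1(x_1,x)}=\sum_{t=1}^T\frac{\eta_t\kappa_tK_{\sigma_t}(x_t,x)}{\Pi_tK_1(x_1,x)}.\tag{18}$$
The first term is $\eta_1w_1|\phi'(0)|a_1$. The $t$-th term has absolute value at most
$$Ct^C\Pi_t^{-1}\exp\big\{-\delta(x)^2t^{2\beta}/2+(\delta(x)+\operatorname{diam}\mathcal X)^2/2\big\}.$$
For large $t$ this bound decreases in $\delta(x)\ge\delta_1$. By Lemma 2(i), the tails of (18) therefore tend to zero absolutely, uniformly in the sample and in $\delta(x)\ge\delta_1$. Each fixed term with $t\ge2$ vanishes as $|x|\to\infty$. This proves the assertion about $a_1$.

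At a complex point $x+ix'$, the modulus of $K_{\sigma_t}(x_t,\cdot)$ is at most $\exp\{-(\delta(x)^2-|x'|^2)t^{2\beta}/2\}$. Thus $Z=\lim_Tf_{T+1}/\Pi_T$ exists and is real analytic on $\{\delta>\delta^*\}$. Every component of this set is unbounded, and $Z\ne0$ far from $\mathcal X$. So the zeros of $Z$ form a null set, which proves (i).

For (ii), choose $t_0$ such that the tail of (18) beyond $t_0$ is smaller than $\eta_1r_0|\phi'(0)|$. Require $r_1\ge r_0$ and $a_1=\dots=a_{t_0}=a$, an event of positive probability. It suffices to have $a\kappa_t\ge0$ for $t\le t_0$, and this is automatic for nonincreasing losses.

For $\phi_{ls}$, let $u_0$ be a common support point. If $x_1=\dots=x_{t_0}=u_0$, then by induction $z_t=af_t(u_0)$ satisfies
$$z_{t+1}=(1-\eta_t\lambda_t-2\eta_tw_t)z_t+2\eta_tw_t\le1-\eta_t\lambda_t.$$
By continuity, uniformly in the weights, $af_t(x_t)<1$ still holds when $x_1,\dots,x_{t_0}$ lie in a small neighbourhood of $u_0$. Adding this requirement keeps the probability positive and gives $a\kappa_t\ge0$. □

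**Proof of Theorem 2(ii).** Here $\theta\le1-2\beta$, so Proposition 2 applies. Put $\varpi_t=\omega_t\eta_t/(\omega_T\eta)$. By (3), we must estimate $\sum_t\varpi_t\kappa_th_t(x_t)$. By Lemmas 1 and 2, the terms with $t<T-W$ are negligible, the remaining weights $\varpi_t$ are bounded, and
$$\Sigma_T:=\sum_{t\le T}\varpi_t\int h_t\,dP_{\mathcal X}\asymp T^\theta\sigma^{n+1}.$$
Observations outside $\mathcal C=\{u\in\mathcal X:\ell(u)\le\sigma^2\log^2T\}$ also contribute negligibly. On $\mathcal C$ we have $|y|\le\log T$ and $0\le y_1\le C\sigma\log^2T$. On the event of Proposition 2, we may therefore replace $\kappa_t$ by $\kappa_t'=\kappa_tI(x_t\in\mathcal C,N_t\le1)$, which is bounded by (8).

The martingale
$$\sum_{t=T-W}^T\varpi_t\big(\kappa'_th_t(x_t)-\mathbb E_t[\kappa_t'h_t(x_t)]\big)$$
has bounded increments and predictable variance at most $CW\sigma^{n+1}$. Freedman's inequality [3] bounds its tail at level $r$ by $2\exp\{-cr^2/(W\sigma^{n+1}+r)\}$. Hence its absolute value is at most $\sqrt{W\sigma^{n+1}}\log T$, except with negligible probability.

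This bound is $o(|\Theta_T|\Sigma_T)$. In case (A), the reason is that $\theta>(n+1)\beta$. In case (B) we have $\Theta_T=D_0g_0\sqrt\mu$ and $\mu T^\theta\sigma^{n+1}\asymp T^{\alpha-\beta}$, where $\alpha>\gamma>\beta$.

It remains to evaluate
$$-\sum_{t=T-W}^T\varpi_t\int_{\mathcal C}D(u,f_t(u))h_t(u)\,dP^{(t)}_{\mathcal X}.\tag{19}$$
In case (A), $-D(u,f_t(u))=\Theta_T+o(1)$ uniformly on $\mathcal C$. In case (B), Lemmas 3 and 4 give $\bar U(y_1)=(1+o(1))\sqrt\mu$ on $\mathcal C$. So by (6) and (10),
$$-D(u,f_t(u))=(1+o(1))\Theta_T+O(|e_t(y)|).$$
On $\mathcal C$ we have $e_t^2\le C\Psi(|e_t|)\prec I_t$, by (8), Lemma 4 and (9). Then (16) gives
$$T^{-\theta}\sum_{t=T-W}^T\sup_{\mathcal C/\sigma}|e_t|\prec T^{-\theta}\Big(W\sum_{t=T-W}^TI_t\Big)^{1/2}\prec\sqrt\mu\,T^{-\iota}.$$
In both cases, Lemma 2(ii) shows that (19) equals $(1+o(1))\Theta_T\Sigma_T$. The Borel–Cantelli lemma yields (1), and $\Theta_T$ has sign $\mathcal D^*(\hat x)$. □

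Switching occurs when a single patient close to $\hat x$ outweighs all earlier ones.

**Lemma 5.** *Let $0<\delta<\delta^*$, $0<\nu<2\beta$ and $\theta'=\theta+2\beta-\nu$. Suppose that, for large $t$,*
$$P^{(t)}_{\mathcal X}(\ell\le t^{-\nu})\ge c/t,\qquad P^{(t)}_{\mathcal X}(\ell\le2t^{-\nu})=o(t^{-\theta'}).$$
*Suppose also that almost surely, for all large $t$, $\phi'_-(\pm f_t(u))\le-c$ whenever $u\in\mathcal X$ and $\ell(u)\le t^{-\nu}$. Then $f_{t+1}(x)$ almost surely takes both signs infinitely often.*

*Proof.* Note that $\theta'<1$. Fix $a\in\{\pm1\}$ and let $k_T=\lceil C_1T^{\theta'}\rceil$ with $C_1$ large. Consider the following event on the block $[T-k_T,T+k_T]$: some $t\in[T,T+k_T]$ has $\ell(x_t)\le t^{-\nu}$, $a_t=a$ and $r_t\ge r_0$, while $\ell(x_j)>2j^{-\nu}$ for every other $j$ in the block. By (4), its probability is at least $ck_T/T$.

Take centres $T_{i+1}=T_i+3k_{T_i}$. The blocks are eventually disjoint and $\sum_ik_{T_i}/T_i=\infty$. By independence, infinitely many of these events occur almost surely.

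On such an event, for large $T$, we have $a\kappa_t\ge c$ and
$$\omega_th_t(x_t)\ge\omega_t\exp(-t^{2\beta-\nu}/2).$$
Every $j<t$ satisfies $\omega_jh_j(x_j)\le\omega_t\exp(-3t^{2\beta-\nu}/4)$. Within the block this follows from the bound on $\ell(x_j)$. Before the block it follows from Lemma 2(i) and the choice of $C_1$. By Lemma 1, the last term of (3) dominates, so $af_{t+1}(x)>0$. □

**Proof of Theorem 2(i).** We have $2\gamma<\theta\le(n+1)\beta\le2n\beta$, so (A) holds. By Proposition 2, $\sup_{\mathcal X}|f_t|\to0$ almost surely. This gives the last hypothesis of Lemma 5. It also gives $cr_t\le a_t\kappa_t\le C$ for all large $t$.

Suppose $\theta<(n+1)\beta$. Choose $\nu<2\beta$ with $\theta+2\beta-\nu<(n+1)\nu/2\le1$. Any $\nu$ close to $2\beta$ works if $(n+1)\beta\le1$, and $\nu=2/(n+1)$ works otherwise. Lemmas 2(ii) and 5 give the result.

Suppose $\theta=(n+1)\beta$. The variables $X_j=(\omega_j/\omega_T)h_j(x_j)$, $T-W\le j\le T$, are independent. By Lemma 2, $\sum_j\mathbb E\sqrt{X_j}\le C$ and $\max_j\mathbb E\sqrt{X_j}\to0$.

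Fix a small $\epsilon>0$, a sign $a$ and an index $t\in[T-T^\theta,T]$. With probability at least $c_\epsilon>0$, we have $X_j\le\epsilon$ for all $j\ne t$. Conditionally on this, $\sum_{j\ne t}X_j$ has mean at most $C\sqrt\epsilon$. So this sum is at most $2C\sqrt\epsilon$ with probability at least $c_\epsilon/2$. Independently, with probability at least $c\sigma^{n+1}=cT^{-\theta}$, we have $X_t\ge c$, $a_t=a$ and $r_t\ge r_0$.

For small $\epsilon$, these joint events are disjoint for different $t$, so their union has probability bounded below. For large $T$, each of them forces $af_{T+1}(x)>0$ by (3). The second Borel–Cantelli lemma, applied to disjoint windows, completes the proof. □

**Proof of Theorem 3.** Increasing $b$ if necessary, we may assume $b>(n+\zeta)\beta$, so that Proposition 2 is available. Choose $\nu<2\beta$ so close to $2\beta$ that $\nu(n+1+2\zeta)/2\ge b$ and $T^{-\nu/2}\le\sigma J$.

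Fix an interior point $u_0$ of $\mathcal X$ and a large constant $C_2$. For large $t$, let $P'_t$ be the image of $P_{\mathcal X}$ under the map that sends $u$ to $u+C_2t^{-\nu}(u_0-u)$ when $\ell(u)\le2t^{-\nu}$, and fixes all other points. By convexity, $P'_t$ is carried by $\mathcal X$. Since $\ell(u)\ge2\delta u_1$, it gives no mass to $\{\ell\le2t^{-\nu}\}$. Put
$$P^{(t)}_{\mathcal X}=\epsilon_tP_{\mathcal X}+(1-\epsilon_t)P'_t,\qquad\epsilon_t=t^{(n+1)\nu/2-1}.$$
Here $\epsilon_t\le1$, because $(n+1)\beta<\theta<1$. For the finitely many remaining $t$, use $P_{\mathcal X}$.

A mass $O(t^{-(n+1)\nu/2})$ has moved a distance $O(t^{-\nu})$, so Assumption 2 holds. Both probabilities in Lemma 5 have order $1/t$, which is $o(t^{-\theta'})$.

By Proposition 2, $f_t$ tends to $0$ in case (A) and to $g_0$ in case (B), uniformly on $\{\ell\le t^{-\nu}\}$. We have $\phi'(0)<0$. In case (B), $\phi'(-|g_0|)<0$ and $\bar p(\hat x)\phi'(g_0)=\bar q(\hat x)\phi'(-g_0)$, so $\phi'(\pm g_0)<0$. Lemma 5 therefore applies. □

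**Proof of Corollary 1.** For the first claim, choose $a$ and $\delta_1>\delta^*$ with $Q(\delta\ge\delta_1,\ af^*<0)>0$, and apply Theorem 1(ii). The second follows from Theorem 2(ii), Fubini's theorem and dominated convergence. □

## §5 Discussion

The tuning of ROOWL decides whether an ineligible patient is treated according to the first few randomizations, an occasional late arrival, or the treatment effect at the nearest eligible covariate. Under the hypotheses of Theorem 2(ii), the last behaviour reaches every distance when $(n+1)\beta<\alpha+\gamma<1-2\beta$, and neither inequality can be relaxed. Whether the nearest eligible patient is a good clinical guide is a separate matter, which the trial data cannot settle.

Theorem 2(ii) does not cover the line $\gamma=n\beta$, or the hinge loss with $\gamma>n\beta$. In the latter case the target sits at the kink of the loss and (6) fails. We have also not treated the endpoints $\delta(x)=\delta^*$ and $b=(n+1+2\zeta)\beta$, nor shown that the smoothness condition in (B) is necessary.

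## References

[1] J M Combes, L Thomas. *Asymptotic behaviour of eigenfunctions for multiparticle Schrödinger operators,* Comm Math Phys, 1973, 34: 251-270.

[2] *Extrapolation beyond overlap: Minimax risk and model sensitivity,* preprint, arXiv:2612.45279.

[3] D A Freedman. *On tail probabilities for martingales,* Ann Probab, 1975, 3: 100-118.

[4] U Frisch, H Frisch. *Non-LTE transfer. $\sqrt\varepsilon$ revisited,* Mon Not R Astron Soc, 1975, 173: 167-182.

[5] T Hu, D X Zhou. *Online learning with samples drawn from non-identical distributions,* J Mach Learn Res, 2009, 10: 2873-2898.

[6] J Kivinen, A J Smola, R C Williamson. *Online learning with kernels,* IEEE Trans Signal Process, 2004, 52: 2165-2176.

[7] M G Krein. *On a new method of solving linear integral equations of the first and second kinds,* Dokl Akad Nauk SSSR, 1955, 100: 413-416.

[8] J Paccolat, S Spigler, M Wyart. *How isotropic kernels perform on simple invariants,* arXiv:2006.09754.

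[9] S Smale, D X Zhou. *Online learning with Markov sampling,* Anal Appl, 2009, 7: 87-113.

[10] I Steinwart, D Hush, C Scovel. *An explicit description of the reproducing kernel Hilbert spaces of Gaussian RBF kernels,* IEEE Trans Inf Theory, 2006, 52: 4635-4643.

[11] R Vert, J P Vert. *Consistency and convergence rates of one-class SVMs and related algorithms,* J Mach Learn Res, 2006, 7: 817-854.

[12] B B Wang, T Hu. *Unregularized online algorithms with varying Gaussians,* Constr Approx, 2021, 53: 403-440.

[13] Z Wang. *A general theory of outcome weighted learning for individualized treatment rules,* preprint, arXiv:2603.10204.

[14] A L Yang, J Fan, D H Xiang. *Online outcome weighted learning with varying Gaussians and non-identical distributions,* Appl Math J Chinese Univ, 2026, 41(2): 480-508.

[15] Y Q Zhao, D L Zeng, A J Rush, M R Kosorok. *Estimating individualized treatment rules using outcome weighted learning,* J Amer Statist Assoc, 2012, 107: 1106-1118.
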